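\documentclass[10pt,reqno]{article}

\usepackage{amsthm,amsmath,amssymb,amsfonts}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\Mn}{{\mathcal M}_n(\C)}
\newcommand{\rp}{\rho_{\mathrm{per}}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\jsr}{jsr}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Stability of Fornasini--Marchesini Systems under Arbitrary Switching: A Multidimensional Berger--Wang Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

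\begin{abstract}
We consider the $m$-dimensional Fornasini--Marchesini system
\[ x_\alpha=A_1(\alpha)x_{\alpha-e_1}+\dots+A_m(\alpha)x_{\alpha-e_m}, \]
whose $n\times n$ coefficients are chosen freely at each site from a bounded set of $m$-tuples. We prove that the worst exponential growth rate is the supremum of the spectral radii of the periodic choices. This extends the Berger--Wang formula to every dimension. Periodic choices with at most $L^m$ sites per period determine the rate with relative error $O(\log L/L)$, and at rate one all solutions with bounded boundary data grow at most polynomially. The implied constant and the degree depend only on $m$ and $n$. For $m\ge2$, with bounded boundary data and Pringsheim convergence, the system is asymptotically stable for every choice of coefficients if and only if the periodic supremum is less than one. We also show that for $m=2$ the supremum need not be attained, that exact stability is undecidable when the matrix size is part of the input, and that the formula fails for noncausal stencils.
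\end{abstract}

\section{Introduction}

Let $\A$ be a nonempty bounded set of $m$-tuples of complex $n\times n$ matrices, and let $e_1,\dots,e_m$ be the standard basis of $\Z^m$. This paper concerns the recurrence
\begin{equation}\label{FM}
x_\alpha=\sum_{k=1}^m A_k(\alpha)\,x_{\alpha-e_k}\qquad(\alpha\in\N^m),
\end{equation}
with bounded data on the coordinate faces. The tuple $\sigma(\alpha)=(A_1(\alpha),\dots,A_m(\alpha))$ is taken from $\A$, and the choices made at different sites are unrelated. We call $\sigma$ a \emph{switching field}.

With constant coefficients and $m=2$, this is the model of Fornasini and Marchesini \cite{FM78}. Bourget and McMillen proved that, for bounded boundary data and Pringsheim convergence, the constant system is asymptotically stable exactly when
\begin{equation}\label{torus}
\rho(z_1A_1+\dots+z_mA_m)<1\qquad\text{for all }|z_1|=\dots=|z_m|=1.
\end{equation}
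They treat $m=2$ in \cite{BM1} and general $m$ in \cite{BM2}; see \cite{BM3,BM4} for attractivity and for the critical case. Variable coefficients arise from switching, from uncertainty, and from the comparison of two solutions of a nonlinear recurrence. For switched 2D systems, Lyapunov functions and matrix inequalities provide sufficient conditions for stability \cite{BHTE,WYSS}.

For $m=1$ there is an exact theory. The worst growth rate is the joint spectral radius of Rota and Strang \cite{RS}. Berger and Wang \cite{BW}, answering a question of Daubechies and Lagarias \cite{DL}, showed that it equals the supremum $\rp$ of the growth rates of periodic switching sequences. This gives the following classification (see \cite{Ju}):
\begin{itemize}
\item if $\rp<1$, all solutions decay exponentially;
\item if $\rp=1$, all solutions grow at most polynomially;
\item if $\rp>1$, some periodic switching sequence produces exponential growth.
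\end{itemize}

For $m\ge2$ one may regard $\alpha_1+\dots+\alpha_m$ as time, but the state space is then infinite dimensional. In that generality the Berger--Wang formula is false \cite{Gu}. Its operator versions require compactness or contain an additional term that measures noncompactness \cite{ST,Mo12}. One can restrict to spatially periodic fields, but the dimension then grows with the period, and the classical estimates are not uniform in the dimension. A related difficulty occurs for pseudo-ergodic operators \cite{Da}. There, periodic approximation recovers the pseudospectra \cite{Co}, but this does not imply convergence of the spectra.

We show that the classification above nevertheless holds in every dimension. A periodic field $\sigma$ has a finite matrix pencil $P_\sigma(z)$, to which the test \eqref{torus} applies. Let $\rho_L$ be the supremum of the spectral radii of these pencils on the torus, over all fields with at most $L^m$ sites per period, and put $\rp=\sup_L\rho_L$. Let $w_N$ be the largest amplification in $N$ time steps over all fields, and let $\hat\rho=\lim w_N^{1/N}$. Our main results are the inequalities
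\begin{align}
\rho_L\le\hat\rho&\le\Bigl(1+C\,\frac{\log L}{L}\Bigr)\rho_L &&(L\ge L_0),\label{main1}\\
w_N&\le C N^d\,\|\A\|^d\,\rp^{\,N-d} &&(N>d),\label{main2}
\end{align}
where $C$, $L_0$ and $d$ depend only on $m$ and $n$. In particular $\hat\rho=\rp$. To our knowledge, even this equality is new for $m\ge2$. For $m=1$, an estimate like \eqref{main1}, without the logarithm, follows from an inequality of Bochi \cite{Bo}, which we use.

The proofs rest on the fact that a monotone lattice path visits each site at most once. If we change a periodic field at a few sites and take the alternating sum of the resulting traces, every path that misses one of these sites cancels. What remains is the trace of a product of $n\times n$ matrices, however large the period is. Finite-dimensional theory applies to these matrices, and a resolvent expansion reconstructs arbitrary fields from them.

The remaining sections are arranged as follows.
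\begin{itemize}
\item Section~2 defines the growth rates and the stability notions.
\item Section~3 gives a representation formula and two facts about matrices.
\item Section~4 proves \eqref{main1} and \eqref{main2}. It follows that $\hat\rho$ is H\"older continuous, and computable for finite families with algebraic entries.
\item Section~5 classifies stability under arbitrary switching. It also treats summable data, nonlinear recurrences, and a class of constrained switching fields.
\item Section~6 uses tilings of the plane to show the limits of these results.
\end{itemize}
Section~7 lists some open questions.

\section{Definitions}

We write $\N=\{1,2,\dots\}$, $\one=(1,\dots,1)$, and $\T$ for the unit circle. The \emph{level} of $\alpha\in\Z^m$ is $\ell(\alpha)=\alpha_1+\dots+\alpha_m$. Lattice points are ordered coordinatewise, and
\[ [\beta,\alpha]=\{\gamma\in\Z^m:\beta\le\gamma\le\alpha\},\qquad(\beta,\alpha]=[\beta,\alpha]\setminus\{\beta\}. \]
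Unless stated otherwise, $\C^n$ carries the max norm and the matrix algebra $\Mn$ carries the induced norm. We put $\|\A\|=\sup_{A\in\A}\sum_k\|A_k\|$. The letter $C$ denotes constants that depend only on $m$ and $n$. Further dependence is shown by a subscript.

\begin{defn}
A \emph{field} is a map $\sigma:\Z^m\to\A$, written $\sigma(\alpha)=(A_1(\alpha),\dots,A_m(\alpha))$. It defines an operator on $\ell^\infty(\Z^m;\C^n)$ by
\[ (T_\sigma x)_\alpha=\sum_{k=1}^mA_k(\alpha)x_{\alpha-e_k}. \]
The numbers $w_N=\sup_\sigma\|T_\sigma^N\|$ are submultiplicative. The \emph{growth rate} of $\A$ is
\[ \hat\rho=\hat\rho(\A)=\lim_{N\to\infty}w_N^{1/N}=\inf_{N\ge1}w_N^{1/N}. \]
\end{defn}

\begin{defn}
A field is \emph{periodic} if it is invariant under a subgroup $\Lambda\subset\Z^m$ of finite index. On the finite-dimensional space of $\Lambda$-periodic sequences, define
\[ (P_\sigma(z)u)_\alpha=\sum_{k=1}^mz_kA_k(\alpha)u_{\alpha-e_k},\qquad\rho(\sigma)=\max_{z\in\T^m}\rho(P_\sigma(z)). \]
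Let $\rho_L$ be the supremum of $\rho(\sigma)$ over all fields invariant under a subgroup of index at most $L^m$, and let $\rp=\sup_L\rho_L$.
\end{defn}

Proposition~\ref{rep} below shows that $\rho(\sigma)$ does not depend on the choice of $\Lambda$.

Let $\mathcal H$ be the set of lattice points $\beta\ge0$ with exactly one zero coordinate. We denote by $\mathcal S(\sigma)$ the system \eqref{FM} with $x_\beta=\xi_\beta$ on $\mathcal H$, where $\|\xi\|=\sup_\beta\|\xi_\beta\|<\infty$. By linearity, the stability notions of \cite{BM1,BM2} take the following form.

\begin{defn}
Let $m\ge2$. The system $\mathcal S(\sigma)$ is
\begin{enumerate}
\item[(a)] \emph{Lyapunov stable} if there is an $M$ with $\|x_\alpha\|\le M\|\xi\|$ for all $\alpha$ and $\xi$;
\item[(b)] \emph{attractive} if, for every bounded $\xi$, we have $x_\alpha\to0$ as $\min_k\alpha_k\to\infty$ (Pringsheim convergence);
\item[(c)] \emph{asymptotically stable} if both (a) and (b) hold.
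\end{enumerate}
\end{defn}

\begin{rem}\label{basic}
\begin{enumerate}
\item Multiplying $\A$ by $\lambda>0$ multiplies $\hat\rho$ and $\rho_L$ by $\lambda$. A simultaneous similarity of all the matrices leaves them unchanged.
\item For $m=1$, $\hat\rho$ is the joint spectral radius, which we denote by $\jsr$. In general $\hat\rho\le m\jsr(\Sigma)$, where $\Sigma$ consists of all matrices that occur in $\A$, because $(T_\sigma^Nx)_\alpha$ is a sum of $m^N$ products. For a single pair this gives the sufficient condition $\jsr\{A_1,A_2\}<1/2$ of \cite{BM1}.
\item Recurrences with longer memory take the form \eqref{FM} when past values are stored in the state. For example, if $x_{i,j}=A_1x_{i-1,j}+A_2x_{i,j-1}+A_3x_{i-1,j-1}$, then $y_{i,j}=(x_{i,j},x_{i,j-1})$ satisfies
\[ y_{i,j}=\begin{bmatrix}A_1&A_3\\0&0\end{bmatrix}y_{i-1,j}+\begin{bmatrix}A_2&0\\I&0\end{bmatrix}y_{i,j-1}. \]
This standard reduction remains valid when the coefficients depend on $(i,j)$.
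\end{enumerate}
\end{rem}

\section{Preliminary results}

A \emph{causal kernel} is a family of matrices $K(\alpha,\beta)\in\Mn$ that vanish unless $\beta\le\alpha$. Causal kernels form an algebra under matrix multiplication, since all the sums involved are finite. In this algebra, put
\[ W_\sigma=(I-T_\sigma)^{-1}=\sum_{N\ge0}T_\sigma^N. \]
Thus $W_\sigma(\alpha,\beta)$ is a sum over the paths from $\beta$ to $\alpha$ with steps $e_1,\dots,e_m$. A step from $\gamma-e_k$ to $\gamma$ contributes the factor $A_k(\gamma)$, and later factors stand to the left. In particular, $W_\sigma(\alpha,\beta)$ depends only on the values of $\sigma$ on $(\beta,\alpha]$. For a constant field these are the word sums of \cite{BM1,BM2}. We will often use that there are at most $(N+1)^{m-1}$ points $\gamma\ge0$ of level $N$.

\begin{Prop}\label{rep}
\begin{enumerate}
\item[(a)] The solution of $\mathcal S(\sigma)$ is
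\begin{equation}\label{sol}
x_\alpha=\sum_{k=1}^m\ \sum_{\beta\in\N^m,\ \beta_k=1}W_\sigma(\alpha,\beta)A_k(\beta)\,\xi_{\beta-e_k},
\end{equation}
and it satisfies
\begin{equation}\label{solbound}
\|x_\alpha\|\le\|\A\|\,\|\xi\|\sum_{N=\min_k\alpha_k-1}^{\ell(\alpha)}w_N.
\end{equation}
\item[(b)] If $\sigma$ is periodic, then $\rho(\sigma)$ is the spectral radius of $T_\sigma$. Hence $\rp\le\hat\rho\le\|\A\|$.
\end{enumerate}
\end{Prop}

\begin{proof}
(a) Extend the interior values $x_\alpha$ by zero outside $\N^m$. Then $f=x-T_\sigma x$ vanishes outside $\N^m$, and for $\beta\in\N^m$,
\[ f_\beta=\sum_{k:\,\beta_k=1}A_k(\beta)\xi_{\beta-e_k}. \]
Therefore $x_\alpha=\sum_N(T_\sigma^Nf)_\alpha$, which is \eqref{sol}. Only the values of $N$ shown in \eqref{solbound} contribute, and $\|f\|\le\|\A\|\|\xi\|$.

(b) We have
\begin{equation}\label{bloch}
(P_\sigma(z)^Nu)_\alpha=\sum_{\gamma\ge0,\ \ell(\gamma)=N}z^\gamma\,W_\sigma(\alpha,\alpha-\gamma)\,u_{\alpha-\gamma}.
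\end{equation}
Let $p_N=\max_{\T^m}\|P_\sigma(z)^N\|$. Taking Fourier coefficients in $z$ gives $\|T_\sigma^N\|\le(N+1)^{m-1}p_N$. Applying $T_\sigma$ to the sequences $z^{-\alpha}u_\alpha$ gives $p_N\le\|T_\sigma^N\|$. Finally $p_N^{1/N}\to\rho(\sigma)$, by Cauchy's formula for the resolvent and the compactness of $\T^m$.
\end{proof}

From now on we fix a reference tuple $A^0\in\A$. We write $T_0$ and $W_0$ for the operator and the kernel of the constant field $A^0$. Let $(S^\gamma x)_\alpha=x_{\alpha-\gamma}$.

\begin{lem}\label{CH}
Suppose that $\rho(T_0)\le1$. For every $j\ge0$ there are finitely many scalars $c_{i,\gamma}$ such that
\[ T_0^j=\sum_{i=0}^{n-1}\sum_\gamma c_{i,\gamma}S^\gamma T_0^i,\qquad\sum_{i,\gamma}|c_{i,\gamma}|\le C(j+1)^{m+n-2}. \]
\end{lem}

\begin{proof}
Put $P(z)=\sum_kz_kA_k^0$. Let $\sum_{i<n}c_i(z)\lambda^i$ be the remainder of $\lambda^j$ on division by $\det(\lambda I-P(z))$. Each $c_i$ is zero or a homogeneous polynomial of degree $j-i$. The Cayley--Hamilton theorem gives the identity, with $c_{i,\gamma}$ the coefficients of $c_i$.

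Let $z\in\T^m$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $P(z)$. In Newton's form, the remainder is
\[ \sum_{i<n}h_{j-i}(\lambda_1,\dots,\lambda_{i+1})\,(\lambda-\lambda_1)\cdots(\lambda-\lambda_i), \]
where the complete symmetric polynomial $h_{j-i}$ has $\binom ji$ terms. As $|\lambda_l|\le1$, we get $|c_i(z)|\le C(j+1)^{n-1}$. The same bound holds for each of the at most $(j+1)^{m-1}$ coefficients of $c_i$.
\end{proof}

The next lemma combines known results on finite matrices. The use of traces to describe the joint spectral radius appears in \cite{CZ,Bo}.

\begin{lem}\label{classical}
There is an integer $\kappa=\kappa(n)$ with the following property. Let $\Sigma\subset\Mn$ be bounded, let $R>0$, and suppose that $|\tr(M_p\cdots M_1)|\le R^p$ for all $1\le p\le\kappa$ and $M_1,\dots,M_p\in\Sigma$. Then there is an invertible $X$ such that $\|XMX^{-1}\|\le CR$ for all $M\in\Sigma$.
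\end{lem}

\begin{proof}
By \cite[Theorem B]{Bo}, there is an integer $k(n)$ such that every bounded $\Sigma\subset\Mn$ satisfies
\[ \jsr(\Sigma)\le C\max_{1\le p\le k(n)}\ \sup_{M_i\in\Sigma}\rho(M_p\cdots M_1)^{1/p}. \]
Newton's identities give $\rho(M)\le C\max_{q\le n}|\tr M^q|^{1/q}$. With $\kappa=nk(n)$ we obtain $\jsr(\Sigma)<CR$. By \cite{RS}, there is a norm on $\C^n$ in which every $M\in\Sigma$ has norm at most $CR$. In an Auerbach basis, this norm is within a factor $n$ of the max norm.
\end{proof}

\section{The multidimensional Berger--Wang formula}

\subsection*{Pinned matrices}

Let $\beta\le\alpha$ with $\beta\ne\alpha$. A \emph{pinned matrix of length} $\ell(\alpha-\beta)$ is a difference
\[ M=W_\sigma(\alpha,\beta)-W_{\sigma'}(\alpha,\beta), \]
where the fields $\sigma$ and $\sigma'$ agree except possibly at the endpoint $\alpha$. Equivalently,
\begin{equation}\label{pinned}
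M=\sum_{k=1}^m(A_k-A_k')\,W_\sigma(\alpha-e_k,\beta)
\end{equation}
for some field $\sigma$ and some $A,A'\in\A$. The following lemma is the main step of the paper.

\begin{lem}\label{pinning}
Let $M_1,\dots,M_p$ be pinned matrices whose lengths add up to $L$. Then
\begin{equation}\label{trace}
|\tr(M_p\cdots M_1)|\le2^p\,n\,(L+1)^{m-1}\rho_{L+1}^{\,L}.
\end{equation}
Consequently, $\rho(M_p\cdots M_1)\le2^p\rp^{\,L}$.
\end{lem}

\begin{proof}
After translating the fields, we may write
\[ M_i=W_{\sigma_i^0}(\alpha^i,\alpha^{i-1})-W_{\sigma_i^1}(\alpha^i,\alpha^{i-1}),\qquad0=\alpha^0\le\alpha^1\le\dots\le\alpha^p=v, \]
where $\sigma_i^0$ and $\sigma_i^1$ agree away from $\alpha^i$, and $\ell(v)=L$. The sets $Q_i=(\alpha^{i-1},\alpha^i]$ occupy disjoint ranges of levels, and all of them lie in $(0,v]$.

Let $H>L$ be an integer. Let $\Lambda$ be generated by $v$ and the vectors $H(e_j-e_m)$, $j<m$. Its index is $LH^{m-1}$. Distinct points of $(0,v]$ are incongruent modulo $\Lambda$. Indeed, their levels lie in $\{1,\dots,L\}$, so two congruent points have the same level. Their difference then lies in $H\Z^m$, while its coordinates have modulus at most $L$.

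For $\varepsilon\in\{0,1\}^p$ we can therefore define a $\Lambda$-periodic field $\sigma_\varepsilon$ that equals $\sigma_i^{\varepsilon_i}$ on $Q_i$ and equals $A^0$ on all remaining classes. Changing $\varepsilon_i$ changes this field only on $\alpha^i+\Lambda$.

Choose a set $F$ of representatives, containing $0$, for the points of level zero modulo $\Lambda$. It has $H^{m-1}$ elements. Put
\[ \tau(\varepsilon)=\sum_{\beta\in F}\tr W_{\sigma_\varepsilon}(\beta+v,\beta). \]
The $\Lambda$-periodic sequences supported on levels divisible by $L$ form a space $E$ of dimension $nH^{m-1}$, and $E$ is invariant under $P_{\sigma_\varepsilon}(z)^L$. By \eqref{bloch}, $\tau(\varepsilon)$ is the coefficient of $z^v$ in the trace of $P_{\sigma_\varepsilon}(z)^L$ on $E$. Hence
\begin{equation}\label{tau}
|\tau(\varepsilon)|\le nH^{m-1}\rho(\sigma_\varepsilon)^L.
\end{equation}

We claim that
\begin{equation}\label{alt}
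\sum_{\varepsilon\in\{0,1\}^p}(-1)^{\varepsilon_1+\dots+\varepsilon_p}\,\tau(\varepsilon)=\tr(M_p\cdots M_1).
\end{equation}
Expand the left side as a sum over paths from $\beta\in F$ to $\beta+v$. After its starting point, such a path has one vertex on each of the levels $1,\dots,L$. Its weight can depend on $\varepsilon_i$ only if its vertex on level $\ell(\alpha^i)$ is congruent to $\alpha^i$. If this fails for some $i$, the path contributes zero to the alternating sum.

For the other paths, the condition with $i=p$ gives $\beta=0$. Such a path lies in $[0,v]$, so it passes through the points $\alpha^i$ themselves. The sum of the weights of these paths is
\[ W_{\sigma_p^{\varepsilon_p}}(\alpha^p,\alpha^{p-1})\cdots W_{\sigma_1^{\varepsilon_1}}(\alpha^1,\alpha^0), \]
and the alternating sum of these products is $M_p\cdots M_1$. This proves \eqref{alt}.

Now \eqref{trace} follows from \eqref{tau} and \eqref{alt} with $H=L+1$. For the last assertion, apply \eqref{trace} to the powers of $M=M_p\cdots M_1$ and use $\rho(M)=\limsup_{q}|\tr M^q|^{1/q}$.
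\end{proof}

\begin{cor}\label{conj}
Let $N\ge1$ and suppose that $\rho_{\kappa N+1}\le1$. Then there is an invertible $X$ such that $\|XMX^{-1}\|\le CN^{m-1}$ for every pinned matrix $M$ of length at most $N$.
\end{cor}

\begin{proof}
These matrices form a bounded set. By \eqref{trace}, Lemma~\ref{classical} applies to it with $R=2n(\kappa N+1)^{m-1}$.
\end{proof}

\subsection*{Approximation by periodic fields}

\begin{theo}\label{BWthm}
There are constants $C$ and $L_0$, depending only on $m$ and $n$, such that every nonempty bounded $\A\subset\Mn^m$ satisfies
\[ \rho_L\le\hat\rho\le\Bigl(1+C\,\frac{\log L}{L}\Bigr)\rho_L\qquad(L\ge L_0). \]
In particular, $\hat\rho=\rp$.
\end{theo}

\begin{proof}
The first inequality follows from Proposition~\ref{rep}(b). For the second, we may divide $\A$ by any $\lambda>\rho_L$ and afterwards let $\lambda$ decrease to $\rho_L$. So we assume $\rho_L\le1$ and show that $\hat\rho\le1+C\log L/L$. Note that $\rho(T_0)\le1$.

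Put $N=\lfloor(L-1)/\kappa\rfloor-n$. By Corollary~\ref{conj} and Remark~\ref{basic}, we may assume that all pinned matrices of length at most $N+n$ have norm at most $CN^{m-1}$.

Fix a field $\sigma$ and write $T=T_\sigma$ and $D=T-T_0$. Let $D'=T_{\sigma'}-T_0$ for any second field $\sigma'$. The kernel of $D'T_0^iT^N$ is supported where $\ell(\alpha-\beta)=N+i+1$, and its entry at such a pair is pinned. To see this, use \eqref{pinned} with $A=\sigma'(\alpha)$, $A'=A^0$, and the field that equals $\sigma$ up to level $\ell(\beta)+N$ and $A^0$ above that level. Consequently
\[ \|D'T_0^iT^N\|\le CN^{2m-2}\qquad(0\le i<n). \]
We have $DS^\gamma=S^\gamma D'$, where $\sigma'=\sigma(\cdot+\gamma)$. Lemma~\ref{CH} therefore gives
\begin{equation}\label{tail}
\|DT_0^jT^N\|\le CN^{2m-2}(j+1)^{m+n-2}\qquad(j\ge0).
\end{equation}

For a complex number $|\zeta|<1$, put
\[ G(\zeta)=(I-\zeta T_0)^{-1},\qquad K(\zeta)=\zeta^{N+1}DG(\zeta)T^N. \]
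Since $(I-\zeta T)G(\zeta)=I-\zeta DG(\zeta)$, we have the identity
\begin{equation}\label{renewal}
(I-\zeta T)\Bigl(\sum_{l=0}^{N-1}\zeta^lT^l+\zeta^NG(\zeta)T^N\Bigr)=I-K(\zeta).
\end{equation}
Let $\delta=(3m+n)\log N/N$. If $L_0$ is large, then $1/N\le\delta\le1$, and \eqref{tail} gives
\[ \|K(\zeta)\|\le Ce^{-\delta N}N^{2m-2}\delta^{-(m+n-1)}\le CN^{-3}\le\tfrac12\qquad(|\zeta|\le e^{-\delta}). \]
By \eqref{renewal}, $I-\zeta T$ has a holomorphic right inverse on $|\zeta|<e^{-\delta}$, bounded independently of $\sigma$. Near $\zeta=0$ this right inverse equals $\sum_l\zeta^lT^l$. Cauchy's estimates give $w_l\le C_{\A,N}\,e^{\delta l}$ for all $l$. Hence $\hat\rho\le e^\delta\le1+C\log L/L$.
\end{proof}

\begin{cor}\label{compute}
If $\A$ is finite and its entries are algebraic, then $\hat\rho$ can be computed to any prescribed accuracy.
\end{cor}

\begin{proof}
Each $w_N$ is a maximum over finitely many finite patterns. Each $\rho_L$ is the largest of finitely many maxima of semialgebraic functions on $\T^m$. So both are computable. We have $\rho_L\le\hat\rho\le w_N^{1/N}$, and both bounds converge to $\hat\rho$.
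\end{proof}

\subsection*{The polynomial bound}

The matrix $X$ in Corollary~\ref{conj} may be very badly conditioned. The next lemma removes it at a polynomial cost. Rescaling at the gaps between singular values is in the spirit of \cite{Bo}.

\begin{lem}\label{gap}
Let $V$ be a finite-dimensional Hilbert space, and let $B$ be an operator on the Hilbert space $\C^n\otimes V$ such that $I-B$ is invertible. Let an invertible $X\in\Mn$ act on the first factor. If $R\ge1$ and
\[ \|B\|\le R,\qquad\|XBX^{-1}\|\le R,\qquad\|X(I-B)^{-1}X^{-1}\|\le R, \]
then $\|(I-B)^{-1}\|\le4R\,(4nR^2)^{2n-2}$.
\end{lem}

\begin{proof}
By the singular value decomposition, we may assume that $X$ is diagonal with entries $s_1\ge\dots\ge s_n>0$. Regard $B$ as an $n\times n$ array of operators $B_{ij}$ on $V$. Put $t=4nR^2$, and call $i$ a gap if $s_i/s_{i+1}>t^2$. The gaps divide $\{1,\dots,n\}$ into consecutive groups, which define a block structure.

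The entries of $XBX^{-1}$ are $(s_i/s_j)B_{ij}$. Hence its part below the diagonal blocks has norm at most $nR/t^2\le1/(2R)$. Deleting this part leaves a block upper triangular operator $B^+$ with $\|(I-B^+)^{-1}\|\le2R$. The block diagonal part $B^\circ$ of $B^+$ therefore satisfies $\|(I-B^\circ)^{-1}\|\le2R$.

Let $Y$ be diagonal with positive entries $y_i$, where $y_i/y_{i+1}=t$ at a gap and $y_i/y_{i+1}=s_i/s_{i+1}$ otherwise. The block diagonal part of $YBY^{-1}$ is again $B^\circ$. Let $i$ and $j$ lie in different groups. If $i>j$, then $y_i/y_j\le1/t$. If $i<j$, then $y_i/y_j\le(s_i/s_j)/t$. In both cases the $(i,j)$ entry of $YBY^{-1}$ has norm at most $R/t$. Thus
\[ \|YBY^{-1}-B^\circ\|\le\frac{nR}{t}=\frac1{4R}, \]
and so $\|Y(I-B)^{-1}Y^{-1}\|\le4R$. It remains to note that $\|Y\|\,\|Y^{-1}\|\le t^{2n-2}$.
\end{proof}

\begin{theo}\label{poly}
Let $d=4n(2m+n)$. Every nonempty bounded $\A\subset\Mn^m$ satisfies
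\[ \rp^{\,N}\le w_N\le CN^d\,\|\A\|^d\,\rp^{\,N-d}\qquad(N>d). \]
In particular, if $\rp=0$, then $T_\sigma^{d+1}=0$ for every field $\sigma$.
\end{theo}

\begin{proof}
The lower bound follows from Proposition~\ref{rep}(b). For the upper bound we may assume $\|\A\|>0$. It suffices to show that
\begin{equation}\label{normalized}
\rp\le1\le a:=\|\A\|\qquad\text{implies}\qquad w_N\le C(aN)^d.
\end{equation}
Indeed, we can then apply \eqref{normalized} to $\A/\lambda$ for positive $\lambda\in[\rp,\|\A\|]$, and let $\lambda$ tend to $\rp$.

Fix a field $\sigma$. Put $D=T_\sigma-T_0$ and $B=DW_0$. In the algebra of causal kernels, $I-T_\sigma=(I-B)(I-T_0)$. Hence
\begin{equation}\label{born}
W_\sigma=W_0(I-B)^{-1},\qquad(I-B)^{-1}=I+DW_\sigma.
\end{equation}
By \eqref{pinned}, all nonzero entries of $B$ and of $DW_\sigma$ are pinned matrices.

Let $Q=[\beta,\alpha]$ be a box with $\ell(\alpha-\beta)=N$. Restriction of causal kernels to $Q\times Q$ is multiplicative, so \eqref{born} holds for the restrictions. We regard them as operators on the Hilbert space $\C^n\otimes\ell^2(Q)$. The norm of such an operator is at most $CN^m$ times the largest norm of an entry.

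By Lemma~\ref{CH}, the entries of $W_0$ and $B$ on $Q\times Q$ have norm at most $CN^{m+n-2}a^n$. Let $X$ be given by Corollary~\ref{conj}. Then the hypotheses of Lemma~\ref{gap} hold with $R=C(aN)^{2m+n}$, and also $\|W_0\|\le R$. It follows from \eqref{born} that $\|W_\sigma(\alpha,\beta)\|\le CR^{4n-2}$. Summing over $\beta$ gives $w_N\le CR^{4n-1}$, which proves \eqref{normalized}.
\end{proof}

We measure the distance between two families by the Hausdorff distance $d_H$ associated with the norm $\sum_k\|A_k\|$. For $m=1$, pointwise H\"older continuity of the joint spectral radius was proved by Epperlein and Wirth \cite{EW}.

\begin{cor}\label{holder}
If $\|\A\|\le1$ and $\|\A'\|\le1$, then
\[ |\hat\rho(\A)-\hat\rho(\A')|\le C\,d_H(\A,\A')^{1/(d+1)}. \]
\end{cor}

\begin{proof}
Let $0<\delta\le1$ and $\mu=\rp(\A)+\delta$. Use $w_N\le1$ for $N\le d$ and Theorem~\ref{poly} for $N>d$. For every field $\sigma$ of $\A$ and every $|\lambda|\ge\mu$, this gives
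\[ \|(\lambda I-T_\sigma)^{-1}\|\le\sum_{N\ge0}w_N\mu^{-N-1}\le C_1\delta^{-d-1}, \]
where $C_1$ depends only on $m$ and $n$.

Let $\varepsilon>d_H(\A,\A')$ and $\delta=(2C_1\varepsilon)^{1/(d+1)}$. For each field $\sigma'$ of $\A'$ there is a field $\sigma$ of $\A$ with $\|T_{\sigma'}-T_\sigma\|\le\varepsilon$. If $\delta\le1$, the resolvent of $T_{\sigma'}$ is therefore bounded by $2C_1\delta^{-d-1}$ on $|\lambda|\ge\mu$. Cauchy's formula gives $\hat\rho(\A')\le\hat\rho(\A)+\delta$. This inequality is trivial if $\delta>1$. Now exchange the two families and let $\varepsilon$ decrease to $d_H(\A,\A')$.
\end{proof}

\section{Stability under arbitrary switching}

We now return to the boundary value problem. When $\A$ is a single tuple, condition (d) below is \eqref{torus}. In that case the theorem recovers the spectral criterion of \cite{BM1,BM2} and the fact that attractivity implies Lyapunov stability \cite{BM1,BM3}. Our use of Baire's theorem follows \cite[Lemma 3.3]{BM1}, but here it is applied to the field as well as to the data.

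\begin{theo}\label{stab}
Let $m\ge2$, and let $\A\subset\Mn^m$ be nonempty and bounded. The following conditions are equivalent:
\begin{enumerate}
\item[(a)] $\mathcal S(\sigma)$ is attractive for every field $\sigma$;
\item[(b)] $\mathcal S(\sigma)$ is asymptotically stable for every field $\sigma$;
\item[(c)] there are $M>0$ and $0<\lambda<1$ such that $\|x_\alpha\|\le M\lambda^{\min_k\alpha_k}\|\xi\|$ for all $\sigma$, $\xi$ and $\alpha$;
\item[(d)] $\displaystyle\sup_{\sigma\text{ periodic}}\ \max_{z\in\T^m}\rho(P_\sigma(z))<1$.
\end{enumerate}
\end{theo}

\begin{proof}
$[(d)\Rightarrow(c)]$. Theorem~\ref{BWthm} gives $\hat\rho<1$, and (c) follows from \eqref{solbound}. The implications $(c)\Rightarrow(b)\Rightarrow(a)$ are clear.

\medskip

\noindent $[(a)\Rightarrow(d)]$. Consider the pairs $(\sigma,\xi)$ with $\|\xi\|\le1$. They form a countable product of copies of $\A$ and of the closed unit ball of $\C^n$. Give each factor the discrete topology, so that the product is completely metrizable. By (a), it is the union over $N\ge1$ of the closed sets
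\[ Y_N=\bigl\{(\sigma,\xi):\|x_\alpha\|\le1/(2m)\text{ for all }\alpha\ge N\one\bigr\}. \]
By Baire's theorem, there are $N$, $R$ and a pair $(\sigma^*,\xi^*)$ such that $Y_N$ contains every pair that agrees with $(\sigma^*,\xi^*)$ on the cube $[0,R\one]$. We may take $\xi^*=0$ outside this cube.

Suppose that $\|\xi\|\le1$ and that $\xi$ vanishes on the cube. Taking half the difference of the solutions with data $\xi^*\pm\xi$, we get
\begin{equation}\label{small}
\|x_\alpha\|\le\frac1{2m}\qquad(\alpha\ge N\one)
\end{equation}
for the solution with data $\xi$, provided that $\sigma=\sigma^*$ on the cube. But this solution vanishes on the cube, so it does not depend on the values of $\sigma$ there. Hence \eqref{small} holds for every field.

Next, let $\xi$ be supported on a single face $\beta_k=0$, with $\|\xi\|\le1$. Choose $j\ne k$, translate $\sigma$ and $\xi$ by $Re_j$, and use zero data on the rest of $\mathcal H$. The new solution vanishes where $\alpha_j\le R$, and elsewhere it is the translate of the old one. So \eqref{small} gives $\|x_{N\one}\|\le1/(2m)$. Adding the contributions of the $m$ faces, we find that for all fields and all data,
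\begin{equation}\label{half}
\|x_{N\one}\|\le\tfrac12\max\{\|\xi_\beta\|:\beta\in\mathcal H,\ \beta\le N\one\}.
\end{equation}

Finally, let $f$ be a bounded sequence supported on level zero, and put $u_l=\|T_\sigma^lf\|$. The array $\sum_lT_\sigma^lf$ satisfies the recurrence at every point of positive level. Translates of \eqref{half} give
\[ u_l\le\tfrac12\max\{u_{l'}:l-mN\le l'<l\}\qquad(l\ge mN). \]
Hence $u_l\le C_\A2^{-l/(mN)}\|f\|$. Since $T_\sigma$ maps each level to the next, and translates of fields are fields, this shows that $w_l\le C_\A2^{-l/(mN)}$. Thus $\rp\le\hat\rho<1$.
\end{proof}

The next result completes the classification. It shows that superpolynomial growth under any field forces exponential growth under a periodic one.

\begin{cor}\label{tri}
Let $m\ge2$, and let $\A$ be nonempty and bounded.
\begin{enumerate}
\item[(a)] If $\rp=1$, then $\|x_\alpha\|\le C_\A\,\ell(\alpha)^{d+1}\|\xi\|$ for all $\sigma$, $\xi$ and $\alpha$, but $\mathcal S(\sigma)$ fails to be attractive for some $\sigma$.
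\item[(b)] If $\rp>1$, there are a periodic field and boundary data supported at one point for which $\limsup_{\ell(\alpha)\to\infty}\|x_\alpha\|^{1/\ell(\alpha)}>1$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from \eqref{solbound} and Theorems~\ref{poly} and~\ref{stab}.

For (b), choose a periodic $\sigma$ with $\rho(\sigma)>1$. For each $N$ there are $\beta\le\alpha$ with $\ell(\alpha-\beta)=N$ and $\|W_\sigma(\alpha,\beta)\|\ge(N+1)^{1-m}\rho(\sigma)^N$. By periodicity, one $\beta$ serves for infinitely many $N$. Splitting the paths according to their first step gives
\[ W_\sigma(\alpha,\beta)=\sum_kW_\sigma(\alpha,\beta+e_k)A_k(\beta+e_k). \]
So for some $k$ and some vector $u$, the norm of $W_\sigma(\alpha,\beta+e_k)A_k(\beta+e_k)u$ grows exponentially along a sequence of points $\alpha$. Translate $\sigma$ so that $\beta+e_k=\one$, and use \eqref{sol} with the single boundary value $\xi_{\one-e_k}=u$.
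\end{proof}

\subsection*{Summable boundary data}

For $m=1$, an irreducible family with joint spectral radius one has bounded products \cite{Ju}. Lemma~\ref{pinning} gives an analogue under a stronger hypothesis. The hypothesis holds, for example, when each entry of each matrix ranges independently over a nondegenerate interval.

\begin{Prop}\label{ell1}
Suppose that the differences of elements of $\A$ span $\Mn^m$ over $\C$, and that $\rp\le1$. Then $\|W_\sigma(\alpha,\beta)\|\le C_\A$ for all $\sigma$, $\alpha$ and $\beta$. Hence $\|x_\alpha\|\le C_\A\sum_{\beta\in\mathcal H}\|\xi_\beta\|$.
\end{Prop}

\begin{proof}
Let $\beta\le\alpha$ and $A,A'\in\A$. By \eqref{pinned} and the last assertion of Lemma~\ref{pinning},
\[ \Bigl|\tr\sum_k(A_k-A_k')W_\sigma(\alpha+e_1-e_k,\beta)\Bigr|\le2n. \]
Each tuple $(E_{ij},0,\dots,0)$, where $E_{ij}$ is a matrix unit, is a fixed linear combination of differences $A-A'$. This bounds every entry of $W_\sigma(\alpha,\beta)$. The last claim follows from \eqref{sol}.
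\end{proof}

\subsection*{Nonlinear recurrences}

\begin{cor}
Let $F:(\R^n)^m\to\R^n$ be a $C^1$ map with bounded derivative, and let $\A$ be the set of values of its tuple of partial Jacobians. If $\rp<1$, there are $M>0$ and $0<\lambda<1$ such that any two solutions of $x_\alpha=F(x_{\alpha-e_1},\dots,x_{\alpha-e_m})$ with bounded data $\xi,\xi'$ satisfy
\[ \|x_\alpha-x_\alpha'\|\le M\lambda^{\min_k\alpha_k}\|\xi-\xi'\|. \]
\end{cor}

\begin{proof}
The difference $x-x'$ solves \eqref{FM} with coefficients in the closed convex hull of $\A$. For fixed $f$, the vector $(T_\sigma^Nf)_\alpha$ depends on finitely many values of $\sigma$ and is affine in each of them separately. So passing to the closed convex hull does not change $w_N$. Now apply Theorem~\ref{BWthm} and \eqref{solbound}.
\end{proof}

\subsection*{Constrained switching}

For $m=1$, the Berger--Wang formula survives arbitrary Markovian constraints on the switching \cite{Dai,Ko}. For $m=2$ it does not, as Example~\ref{constraint} will show. It does survive if the reference tuple may always be substituted, as happens when departures from $A^0$ are required to be sparse.

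\begin{theo}\label{safe}
Let $\A$ be finite. Let $\Omega\ne\emptyset$ be the set of fields that avoid all translates of finitely many finite patterns. Suppose that changing any one value of a field in $\Omega$ to $A^0$ gives another field in $\Omega$. Then
\[ \lim_{N\to\infty}\ \sup_{\sigma\in\Omega}\|T_\sigma^N\|^{1/N}=\sup\{\rho(\sigma):\sigma\in\Omega\text{ is periodic}\}. \]
\end{theo}

\begin{proof}
By scaling and Proposition~\ref{rep}(b), it suffices to assume that the right side is less than one and to show that the left side is at most one. Choose $r$ so that every forbidden pattern fits in a translate of $[0,r\one]$, and call these translates \emph{windows}. Resetting any set of values to $A^0$ preserves $\Omega$. In particular $\rho(T_0)<1$.

Fix $0<\eta<1$, and choose $N\ge mr$ with
\[ \sum_{\gamma\ge0,\ \ell(\gamma)>N}\eta^{\ell(\gamma)}\le\frac16. \]
For $\sigma\in\Omega$, put $K_\sigma=(T_\sigma-T_0)W_0T_\sigma^N$. The entries of these kernels are uniformly bounded, and they vanish unless $\ell(\alpha-\beta)>N$. As in the proof of Theorem~\ref{BWthm}, each remaining entry is pinned, and the two fields that define it arise from $\sigma$ by resetting values to $A^0$.

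Let $\pi_\sigma(\alpha)$ be the restriction of $\sigma(\alpha+\cdot)$ to $[-r\one,r\one]$. There are finitely many such patterns. Using matrix units indexed by them, define the bounded set
\[ \Sigma=\bigl\{E_{\pi_\sigma(\alpha),\pi_\sigma(\beta)}\otimes K_\sigma(\alpha,\beta):\ \sigma\in\Omega,\ \beta\le\alpha,\ \ell(\alpha-\beta)>N\bigr\}. \]

Consider a product of $p$ elements of $\Sigma$, of total length $L$, which come from fields $\sigma_1,\dots,\sigma_p\in\Omega$. Its trace is zero unless the patterns match cyclically. In that case, translate the fields and carry out the construction in Lemma~\ref{pinning} with $H=3L+1$. We check that $\sigma_\varepsilon\in\Omega$.

The boxes $Q_i+qv$, with $1\le i\le p$ and $q\in\Z$, form a chain. The levels in a window differ by at most $mr$, which is less than the length of any box. Since also $H>2L+r$, a window meets at most one $\Lambda$-translate of the chain, and within it at most two boxes, which are consecutive. If it meets two, it contains their junction point, so the two corresponding fields agree on the window. Thus, on each window, $\sigma_\varepsilon$ arises from a translate of a single $\sigma_i$ by resetting values to $A^0$. Hence $\sigma_\varepsilon\in\Omega$.

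By \eqref{tau} and \eqref{alt}, the trace of the product has modulus at most $2^pn(3L+1)^{m-1}$. Applying this to powers shows that its spectral radius is at most $2^p$. The Berger--Wang theorem \cite{BW} gives $\jsr(\Sigma)\le2$. Within a single field the patterns match automatically, and therefore
\[ \|K_\sigma(\alpha^p,\alpha^{p-1})\cdots K_\sigma(\alpha^1,\alpha^0)\|\le C_\Sigma3^p. \]
The operator $K(\zeta)$ in \eqref{renewal} has kernel $\zeta^{\ell(\alpha-\beta)}K_\sigma(\alpha,\beta)$. So $\|K(\zeta)^p\|\le C_\Sigma2^{-p}$ for $|\zeta|\le\eta$. As before, \eqref{renewal} and Cauchy's estimates show that $\eta^l\|T_\sigma^l\|$ is bounded uniformly in $l$ and $\sigma\in\Omega$. Let $\eta\to1$.
\end{proof}

\section{Examples and counterexamples}

In this section $m=2$. Let $\Theta$ be a finite set of Wang tiles, that is, unit squares with colored edges. A \emph{tiling} places a tile at each point of $\Z^2$ so that adjacent edges have the same color. Index the coordinates of $\C^n$ by $\Theta$, and for $t\in\Theta$ put
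\[ A_1^t=\frac12\sum_{s\text{ fits to the left of }t}E_{ts},\qquad A_2^t=\frac12\sum_{s\text{ fits below }t}E_{ts}. \]
Let $\A_\Theta=\{(A_1^t,A_2^t):t\in\Theta\}$.

\begin{Prop}\label{wang}
If $\Theta$ admits a tiling, then $\hat\rho(\A_\Theta)=1$. Otherwise $\hat\rho(\A_\Theta)<1$. If $\Theta$ admits no periodic tiling, then $\rho_L\le1-1/(4L^4)$ for all $L\ge1$.
\end{Prop}

\begin{proof}
Every field comes from an arrangement of tiles $t(\alpha)$ with the same periods. The range of $T_\sigma$ consists of sequences whose value at $\alpha$ is supported on the coordinate $t(\alpha)$. On such sequences, $T_\sigma$ acts as the transition operator $U$ of a random walk. The walk takes the steps $-e_1$ and $-e_2$ with probability $1/2$ each, and it is killed when it crosses a mismatched edge. Hence all growth rates may be computed from $\|U^N\|$, which is the largest probability of surviving $N$ steps.

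On a tiling the walk is never killed, so $\hat\rho=1$. If there is no tiling, compactness gives an $R$ such that every $R\times R$ square of tiles contains a mismatch. Then $\|U^{2R}\|\le1-4^{-R}$ for every arrangement, so $\hat\rho<1$.

Now suppose that there is no periodic tiling, and let the arrangement be $\Lambda$-periodic with index $q$. Without killing, the walk on $\Z^2/\Lambda$ is irreducible and doubly stochastic, so its mean return times equal $q$. Conditioning on the first step shows that the mean time to go from $\alpha-e_k$ to $\alpha$ is at most $2(q-1)$. Any class is obtained from any other by adding at most $q-1$ of the vectors $e_1,e_2$. So all mean hitting times are at most $2(q-1)^2$.

There is a class from which the next step is fatal with probability at least $1/2$. The largest mean lifetime $h$ is therefore finite and satisfies $h\le2(q-1)^2+1+h/2$. Thus $h\le4q^2$. Now $\rho(\sigma)$ is the Perron root of $U$ on periodic sequences, and $h=\|\sum_NU^N\|$. Hence $1/(1-\rho(\sigma))\le4q^2$.
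\end{proof}

\begin{ex}\label{JR}
Jeandel and Rao \cite{JR} found $11$ tiles that admit a tiling but no periodic tiling. They give $11$ pairs of $11\times11$ matrices, with entries in $\{0,1/2\}$, for which
\[ \frac1{4L^4}\le\hat\rho-\rho_L\le C\,\frac{\log L}{L}\qquad(L\ge L_0). \]
Every periodic field has $\rho(\sigma)<1$, yet $\mathcal S(\sigma)$ is not attractive for some field. So the supremum in Theorem~\ref{stab}(d) cannot be replaced by a condition on each periodic field separately. Moreover, the convergence in Theorem~\ref{BWthm} is in general no faster than polynomial, even for finite families. For $m=1$ and finite families, Morris \cite{Mo10} proved that it is faster than every power of $1/L$.
\end{ex}

\begin{cor}
No algorithm decides, given $n$ and a finite set of pairs of $n\times n$ matrices with entries in $\{0,1/2\}$, whether $\mathcal S(\sigma)$ is asymptotically stable for every field $\sigma$.
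\end{cor}

\begin{proof}
By Proposition~\ref{wang} and Theorems~\ref{BWthm} and~\ref{stab}, such an algorithm would decide whether a set of Wang tiles admits a tiling. This is impossible by a theorem of R.~Berger \cite{Be}.
\end{proof}

\begin{ex}\label{constraint}
Add the zero pair to the family of Example~\ref{JR}. Forbid mismatched neighbors, and forbid the zero pair next to a tile. The only admissible periodic field is the zero field, while the tilings have growth rate one. Hence the hypothesis on $A^0$ in Theorem~\ref{safe} cannot be dropped.
\end{ex}

Our last example has no constraints on the switching. It shows that Theorem~\ref{BWthm} depends on causality, and is not merely a consequence of the density of periodic fields.

\begin{ex}
Consider operators on $\ell^\infty(\Z^2;\C^n)$ with the two-sided stencil
\[ (T_\sigma x)_\alpha=\sum_{e\in\{\pm e_1,\pm e_2\}}A_e(\alpha)\,x_{\alpha+e}. \]
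Kari \cite{Ka} constructed a finite set of tiles, each carrying an arrow to a neighbor, together with a validity rule that involves a tile and the tiles surrounding it. They have two properties. First, some arrangement is valid everywhere. Second, in any arrangement, an infinite path that follows the arrows and visits only valid sites covers arbitrarily large squares.

Take a deterministic finite automaton that walks on $\Z^2$ by unit steps and repeats the following cycle. It reads the current tile and the surrounding ones, and returns. It halts if the site is invalid, and otherwise it follows the arrow. For a tile $t$, let the $(s,s')$ entry of $A_e^t$ be $1$ if the automaton, reading $t$ in state $s$, moves by $e$ and enters state $s'$. Let all other entries be $0$. Then $\|T_\sigma^N\|=1$ if some run lasts $N$ steps, and $T_\sigma^N=0$ otherwise.

On an everywhere valid arrangement, $\|T_\sigma^N\|=1$ for all $N$. On a periodic arrangement, a path that follows the arrows is eventually periodic up to translation. It stays within bounded distance of a line, so it cannot cover arbitrarily large squares. Hence every run halts. There are finitely many starting states and finitely many positions modulo the periods, so $T_\sigma$ is nilpotent. Thus every periodic field has spectral radius zero, while the growth rate is one.
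\end{ex}

\section{Concluding remarks and future directions}

For a causal recurrence with freely chosen coefficients, the spectral test \eqref{torus}, applied to all periodic fields, determines the growth under arbitrary switching up to a polynomial factor. In the plane, the resulting rate can be approximated to any accuracy, although no algorithm decides whether it is less than one.

Several quantitative questions remain. For $m=2$ and finite families, the worst rate of periodic approximation lies between $L^{-4}$ and $\log L/L$, and we do not know its exact order. We made no attempt to optimize the degree $d$ in Theorem~\ref{poly}. The pointwise bound in Proposition~\ref{ell1} may hold under a weaker irreducibility hypothesis.

We have not characterized Lyapunov stability for bounded data when $\rp=1$. This is delicate even for constant coefficients, where unitary pencils can be unstable \cite{BM4}. Finally, Theorem~\ref{safe} and Example~\ref{constraint} leave open which local constraints preserve the Berger--Wang formula. Strongly irreducible shifts of finite type in the plane are a natural next case.

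\end{document}
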